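\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathcal R}
\newcommand{\ii}{\mathbf i}

\begin{document}
\title{Short Sums of Product Forms with Applications to\\ Generalized Jackson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f(x)$, $x\in\N^d$, be the stationary distribution of the queue lengths in an open network of $d$ single-server stations with renewal arrivals and general service times. Assume that all the times have a finite exponential moment and that the rates lie in a fixed compact subset of $(0,\infty)$. Assume also that the interarrival laws, and the service laws met before each station on some route leading to it, have densities locally bounded below on $(0,\infty)$. We prove that $f$ is within $\epsilon$, in the $\ell^1$ norm, of a signed combination of product forms $r_1^{x_1}\cdots r_d^{x_d}$ in which each $r_i\in(0,1)$ takes $O(\log^2(1/\epsilon))$ values. The bound is uniform as the loads approach one, at equal or different speeds. Its order is optimal for $d\ge2$. In particular, for two stations the worst-case numerical rank of the semi-infinite matrix $f$ has exact order $\log^2(1/\epsilon)$. The approximation is the image of $f$ under a tensor product of quasi-Toeplitz projections, and it interpolates the generating function of $f$ on an explicit grid.
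\end{abstract}

\section{Introduction}
Networks of queues are a main source of linear problems with infinitely many unknowns. If an open network of $d$ single-server stations has Poisson arrivals, exponential services and loads $\rho_i<1$, then by Jackson's theorem \cite{jackson} its stationary queue lengths have the distribution
\[
f(x)=\prod_{i=1}^d(1-\rho_i)\rho_i^{x_i},\qquad x\in\N^d .
\]
Thus $d$ numbers describe the whole array, however close the loads are to one. For other interarrival and service laws one speaks of a \emph{generalized Jackson network}, and the product form is lost in general.

With two stations and phase-type laws, the network is a Quasi-Birth-and-Death process with infinitely many phases. Bini, Massei and Meini \cite{bmm} proposed to treat processes of this kind without cutting the state space. They write the solution $G$ of the associated quadratic matrix equation as a Toeplitz matrix plus a correction with summable entries, which is stored in low-rank form; see also \cite{bmmr,bmmeng}. In their tests on two-node Jackson networks the correction has up to 1543 significant rows but rank at most 13. These sizes are found at run time. The purpose of computing $G$ is to obtain the stationary distribution, so one is led to ask how many parameters that distribution itself requires. A table of its significant entries has size of order at least $\prod_i(1-\rho_i)^{-1}$.

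Here we show that the number of parameters stays bounded in heavy traffic, and that geometric product forms are enough. Consider networks with light-tailed laws, rates in a fixed interval $[\kappa,1/\kappa]$, and the positivity condition (A2) of Section \ref{sec:prel} on some of the densities. Phase-type laws are allowed but not required. In Theorem \ref{th:main} we construct sets $\R_i\subset(0,1)$ and real coefficients $c_r$ such that
\begin{equation}\label{eq:main}
\sum_{x\in\N^d}\Bigl|f(x)-\sum_{r\in\R_1\times\cdots\times\R_d}c_r\,r_1^{x_1}\cdots r_d^{x_d}\Bigr|\le\epsilon,
\qquad |\R_i|\le C\log^2\frac1\epsilon .
\end{equation}
The constant $C$ depends on the routing, on the laws normalized to mean one, and on $\kappa$. It does not depend on the quantities $1-\rho_i$.

In Theorem \ref{th:lower} we exhibit networks of this class which, near saturation, need at least $c\log^{2\lfloor d/2\rfloor}(1/\epsilon)$ product terms, even if the factors are arbitrary sequences. Hence the bound on $|\R_i|$ has the right order for $d\ge2$, and the exponent in the total number of terms must grow linearly with $d$. For $d=2$, the worst-case numerical rank of $f$, in the norm used in \cite{bmm} for corrections, has exact order $\log^2(1/\epsilon)$.

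Earlier results on product forms for these models are either exact or asymptotic. Exact sums of geometric terms are available for special random walks in the quarter plane \cite{awz,cbg}, and exact sums of exponentials for special reflected Brownian motions in a wedge \cite{dm}. The restricted scope of such sums is pointed out in \cite{bmmr} as a reason for the quasi-Toeplitz approach. When the loads tend to one at comparable speeds, the scaled stationary distribution converges to that of a reflected Brownian motion \cite{gz,bl,bdm}, which has product form only under a skew-symmetry condition \cite{hw}. The closest result to ours is due to Dai, Glynn and Xu \cite{dgx}. They prove, under moment assumptions, weak convergence to a single product form when the speeds are widely separated. The estimate \eqref{eq:main} needs light tails, but it involves no limit and no relation among the loads, and it holds in total variation. It also gives theoretical support to the use of low-rank tensor formats for queueing models, as in \cite{km}.

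Several tools are borrowed. The ratios cluster exponentially at $1$, as in Newman's rational approximation \cite{newman} and in the related bounds on numerical ranks \cite{bt}. The extraction of fair bits from a lattice random variable goes back to Mineka \cite{mineka} and McDonald \cite{mcdonald}. Lemma \ref{lem:growth} adapts the burstiness calculus of Cruz \cite{cruz}, and its tail bound is akin to the moment bounds of \cite{gcd}. The weights that eliminate lightly loaded stations in Lemma \ref{lem:short} are those of \cite{dgx,gcd}.

Section \ref{sec:prel} contains the Toeplitz tools and the model. In Section \ref{sec:sums} we prove \eqref{eq:main} for every distribution having two simple properties, and in Section \ref{sec:net} we establish these properties for the networks. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:conc} some closing comments.

\section{Notation and preliminaries}\label{sec:prel}
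We write $\N=\{0,1,\ldots\}$, $\ii^2=-1$, $y^\pm=\max(\pm y,0)$, and $e_i$ for the $i$th unit vector. The symbol $\|\cdot\|$ denotes the sum of the moduli of the entries of an array, and also the induced operator norm.

\subsection{A quasi-Toeplitz projection}
For $a(z)=\sum_{k\in\Z}a_kz^k$ let $\|a\|_{\mathcal W}=\sum_k|a_k|$ and $T(a)=(a_{y-x})_{x,y\in\N}$. Both $T(a)$ and its transpose have norm at most $\|a\|_{\mathcal W}$. With a finite set $\R\subset(0,1)$ we associate
\[
B(z)=\prod_{r\in\R}\frac{z-r}{1-rz},\qquad \Pi=I-T(B)^TT(B).
\]
In the terminology of \cite{bmm}, $T(B)^TT(B)$ is a quasi-Toeplitz matrix with symbol $1$ and correction $-\Pi$. Since $T(B)$ is upper triangular,
\begin{equation}\label{eq:eig}
T(B)\,(z^x)_{x\in\N}=B(z)\,(z^x)_{x\in\N},\qquad |z|<1 .
\end{equation}
The next two lemmas are classical in substance.

\begin{lemma}\label{lem:proj}
We have $\|B\|_{\mathcal W}\le1+\pi|\R|$. Moreover, $\Pi$ is the orthogonal projection of $\ell^2$ onto the span of the vectors $(r^x)_{x\in\N}$, $r\in\R$.
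\end{lemma}
\begin{proof}
Hardy's inequality \cite{duren} states that $\sum_{k\ge0}|g_k|/(k+1)$ is at most $\pi$ times the mean of $|g|$ on the unit circle, for $g\in H^1$. Take $g=B'$. Its modulus on the circle is a sum of $|\R|$ Poisson kernels, which gives the first claim. On power series, $T(B)^T$ is the multiplication by $B$. This is an isometry of $H^2$ whose range consists of the functions vanishing on $\R$. Hence $T(B)^TT(B)$ is the orthogonal projection onto the complement of the stated span.
\end{proof}

The ratios will be taken from the grids
\[
\R_{h,q}=\{1-2^{-h}(1+j/q):\ j=0,\ldots,q-1\},\qquad h,q=1,2,\ldots
\]

\begin{lemma}\label{lem:decay}
If $\R\supset\R_{h,q}$, $1-|z|\ge2^{-h}/8$ and $|1-z|\le3\cdot2^{-h}$, then $|B(z)|\le e^{-q/400}$.
\end{lemma}
\begin{proof}
For $r\in\R_{h,q}$ we have $|1-rz|\le1-r+|1-z|\le5\cdot2^{-h}$, so that
\[
1-\Bigl|\frac{z-r}{1-rz}\Bigr|^2=\frac{(1-r^2)(1-|z|^2)}{|1-rz|^2}\ge\frac1{200}.
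\]
The remaining factors of $B(z)$ have modulus at most one.
\end{proof}

\subsection{The networks}
There are $d$ stations, each with one server and an infinite buffer, serving in order of arrival. A customer leaving station $j$ goes to station $k$ with probability $p_{jk}$, and exits with probability $p_{j0}$. The matrix $P=(p_{jk})_{j,k=1}^d$ has spectral radius less than one. Each station $j$ in a nonempty set $\mathcal E$ receives a renewal stream of external arrivals with rate $\alpha_j$; we put $\alpha_j=0$ for $j\notin\mathcal E$. Station $j$ has service rate $\mu_j$. Interarrival and service times are obtained by dividing by these rates i.i.d.\ sequences of positive variables with mean one. All these sequences and the routing choices are independent. Define
\[
\lambda=(I-P^T)^{-1}\alpha,\qquad \rho_j=\lambda_j/\mu_j,\qquad \delta_j=\mu_j-\lambda_j .
\]
We call a law \emph{regular} if it has a density which is bounded away from zero on each compact subset of $(0,\infty)$. Phase-type and gamma laws are examples. We assume the following.
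\begin{itemize}
\item[(A1)] Each interarrival and service time $\xi$ satisfies $\E e^{s\xi}<\infty$ for some $s>0$.
\item[(A2)] The interarrival laws are regular. For each station $i$ there is a \emph{route} of distinct stations $j_1,\ldots,j_m=i$, with $j_1\in\mathcal E$ and $p_{j_lj_{l+1}}>0$, such that the service laws at $j_1,\ldots,j_{m-1}$ are regular.
\item[(A3)] The rates $\alpha_j$, $j\in\mathcal E$, and $\mu_j$ lie in $[\kappa,1/\kappa]$, and $\rho_j<1$ for all $j$.
\end{itemize}
Condition (A2) holds if all laws are regular and every station receives customers. If every station has external arrivals, it imposes nothing on the services, which may be deterministic.

The \emph{shape} of the network consists of $d$, $P$, $\mathcal E$, the laws of mean one, and $\kappa$. Except in Section \ref{sec:sums}, the letters $c,C,C_1,\ldots$ denote positive constants depending only on the shape; unnumbered ones may change from line to line. For instance $c\le\lambda_j\le C$. No lower bound on $\delta_j$ is ever used.

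Since the loads are below one and the interarrival laws are unbounded and spread out, the Markov process of queue lengths and residual times has a unique stationary law \cite{dai}. We work with its right-continuous stationary version on the whole time axis. We denote the queue lengths by $X(t)$ and set $f(x)=\Prob(X(0)=x)$.

We need a standard estimate. Consider a renewal process with one of the above laws and i.i.d.\ marks, whose first epoch exceeds $y$ with probability at most $Ce^{-cy}$. Let $\omega(t)$ be the oscillation, over a fixed time interval of length $t$, of the number of epochs with a given mark minus its linear trend. Then
\begin{equation}\label{eq:ren}
\Prob\bigl(\omega(t)\ge C(\sqrt{Lt}+L)\bigr)\le Ce^{-L},\qquad t\ge0,\ L\ge1 .
\end{equation}
Indeed, the residual life at the left endpoint has an exponential tail, uniformly in the endpoint, and Bernstein's maximal inequality applies to the next $\lceil C(t+L)\rceil$ times and marks. The condition on the first epoch holds for the residual times of the stationary network. By the law of large numbers, such a residual exceeds $y$ for a fraction of time at most $\E(\xi-y)^+/\E\xi$.

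\begin{lemma}\label{lem:peel}
Let $\omega(t)\ge0$ be nondecreasing in $t$ and satisfy \eqref{eq:ren}. For $0<\theta\le1$ set $\Gamma_\theta=\sup_{t\ge0}(\omega(t)-\theta t)$. Then $\Prob(\Gamma_\theta>CL/\theta)\le Ce^{-L}$ for $L\ge1$, and $\E\Gamma_\theta\le C/\theta$.
\end{lemma}
\begin{proof}
Let $y=AL/\theta$. If $\Gamma_\theta>y$, then $\omega(ky/\theta)>ky$ for some integer $k\ge1$. For a large constant $A$ this event has probability at most $Ce^{-kL}$, by \eqref{eq:ren} with $kL$ in place of $L$. Sum over $k$, and integrate the resulting tail bound.
\end{proof}

\section{Sums of geometric terms}\label{sec:sums}
In this section $f$ is the law of an arbitrary random vector $X\in\N^d$, $K\ge1$ is given, and constants depend only on $d$ and $K$. Let $b_M(y)=2^{-M}\binom My$, and let $*_i$ denote convolution in the $i$th coordinate.

\begin{definition}\label{def:conc}
We say that $f$ is \emph{$K$-concentrated} if for each $i$ and $L\ge1$ there are numbers $1\le a\le a'\le ae^{KL}$ such that $\Prob(a\le X_i+1\le a')\ge1-Ke^{-L}$.
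\end{definition}

\begin{definition}\label{def:smooth}
We say that $f$ is \emph{$K$-smooth} if for each $i$, $L\ge1$ and $n\ge KL$ there are an integer $M\ge n^2/(KL)$ and a nonnegative measure $\nu$ on $\Z^d$, of mass at most one, such that
\[
\sum_{x\in\N^d:\ x_i\ge n}|f(x)-(\nu*_ib_M)(x)|\le Ke^{-L}.
\]
\end{definition}

The first property says that only $O(L)$ dyadic scales of $X_i$ matter. The second will show that $O(L)$ ratios per scale are sufficient. We write $T_i(B)$ for the action of $T(B)$ on the $i$th index of an array.

\begin{lemma}\label{lem:filter}
Let $f$ be $K$-concentrated and $K$-smooth. For each $i$ and $L\ge1$ there is a union $\R$ of grids $\R_{h,q}$, determined by $K,L,a,a'$, such that $|\R|\le CL^2$ and $\|T_i(B)f\|\le CL^4e^{-L}$.
\end{lemma}
\begin{proof}
Let $m$ be the power of two with $13KL\le m<26KL$. For $h\ge1$ and $y\in\N$ define
\[
n_h=m2^h,\qquad \psi_h(y)=Q(2^{-y/n_h}),\qquad Q(w)=\sum_{j=m/2}^m\binom mjw^j(1-w)^{m-j}.
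\]
As $Q$ is a binomial tail, $0\le\psi_h\le\psi_{h+1}\le1$. Hoeffding's inequality for $w\ge0.7$ and the bound $Q(w)\le2^mw^{m/2}$ give
\begin{equation}\label{eq:psi}
\begin{aligned}
1-\psi_h(y)&\le e^{-0.08m}\le e^{-L}&&\text{if }y\le n_h/2,\\
\psi_h(y)&\le2^{-m(y/n_h-2)/2}\le e^{-L}&&\text{if }y\ge3n_h .
\end{aligned}
\end{equation}
In particular $\sum_y\psi_h(y)\le Cn_h$.

Let $h_+$ be the least $h\ge1$ with $n_h\ge2a'$. Let $h_-$ be the largest $h\ge1$ with $3n_h+1\le a$, or $h_-=1$ if there is none. Then $0\le h_+-h_-\le CL$. Take
\[
q=2400m,\qquad \R=\bigcup_{h=h_-}^{h_+}\R_{h,q},
\]
so that $|\R|\le CL^2$ and $\|T(B)\|\le CL^2$. With $\chi_h=\psi_{h+1}-\psi_h$, and all cutoffs evaluated at $x_i$, we split
\[
f=(1-\psi_{h_+})f+\psi_{h_-}f+\sum_{h_-\le h<h_+}\chi_hf .
\]

The first term has norm at most $Ce^{-L}$, by \eqref{eq:psi} and concentration. So does the second if $3n_{h_-}+1\le a$. Otherwise $h_-=1$, and the second term is supported on $x_i<6m$ up to an error $e^{-L}$. In that case Lemma \ref{lem:decay} on $|z|=1/2$ bounds the $k$th Taylor coefficient of $B$ by $2^ke^{-6m}$. The first $6m$ columns of $T(B)$ then have norm at most $2^{6m}e^{-6m}\le e^{-L}$. In either case, the first two terms contribute at most $CL^2e^{-L}$ to $\|T_i(B)f\|$.

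Now fix $h$ with $h_-\le h<h_+$, and apply Definition \ref{def:smooth} with $n=n_h/2$. Since $\chi_h\le e^{-L}$ below $n_h/2$,
\[
\|\chi_hf-\chi_h\,(\nu*_ib_M)\|\le Ce^{-L},\qquad M\ge n_h^2/(4KL).
\]
In the formula
\[
b_M(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\Bigl(\frac{1+e^{-\ii\theta}}2\Bigr)^Me^{\ii\theta y}\,d\theta
\]
the integrand has modulus at most $e^{-M\theta^2/8}$. Let $\tilde b$ be the contribution of $|\theta|\le2^{-h}$. We have $M4^{-h}/8\ge m^2/(32KL)\ge L$, whence
\[
\sup_y|b_M(y)-\tilde b(y)|\le Ce^{-L}/\sqrt M\le C\sqrt L\,e^{-L}/n_h .
\]
Since $\sum_y\chi_h(y)\le Cn_h$, it follows that
\begin{equation}\label{eq:low}
\|\chi_hf-\chi_h\,(\nu*_i\tilde b)\|\le C\sqrt L\,e^{-L}.
\end{equation}

Expanding $Q$ shows that $\chi_h(y)$ is a combination of the sequences $2^{-jy/(2n_h)}$, $m/2\le j\le2m$, with coefficients whose moduli sum to at most $2\cdot3^m$. Hence, for any $s\in\Z$, the sequence $\chi_h(y)\tilde b(y-s)$ is a superposition of sequences $z^y$, with total weight at most $3^m2^{-h}$, where
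\[
z=2^{-j/(2n_h)}e^{\ii\theta},\qquad m/2\le j\le2m,\qquad|\theta|\le2^{-h}.
\]
These points satisfy the hypotheses of Lemma \ref{lem:decay}. By \eqref{eq:eig}, the image of $(z^y)$ under $T(B)$ has norm $|B(z)|/(1-|z|)\le8\cdot2^he^{-6m}$. Summing over the atoms of $\nu$, we get
\[
\|T_i(B)(\chi_h\,(\nu*_i\tilde b))\|\le8\cdot3^me^{-6m}\le8e^{-L}.
\]
With \eqref{eq:low} this gives $\|T_i(B)(\chi_hf)\|\le CL^{5/2}e^{-L}$. There are at most $CL$ values of $h$, and the lemma follows.
\end{proof}

\begin{theorem}\label{th:abstract}
If $f$ is $K$-concentrated and $K$-smooth, then \eqref{eq:main} holds for every $0<\epsilon\le1/2$, with $C=C(d,K)$. Each $\R_i$ is a union of grids $\R_{h,q}$, and the coefficients are the unique solution of
\begin{equation}\label{eq:interp}
\sum_rc_r\prod_{i=1}^d\frac1{1-r_is_i}=\E\prod_{i=1}^ds_i^{X_i},\qquad s\in\R_1\times\cdots\times\R_d .
\end{equation}
\end{theorem}
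\begin{proof}
Take $\R_i$ from Lemma \ref{lem:filter}, with Blaschke product $B_i$, and let $\Pi_i$ be the associated projection acting on the $i$th index. Lemma \ref{lem:proj} gives $\|\Pi_i\|\le CL^4$, and
\[
\|(I-\Pi_i)f\|\le\|B_i\|_{\mathcal W}\,\|T_i(B_i)f\|\le CL^6e^{-L}.
\]
Therefore
\[
\|f-\Pi_1\cdots\Pi_df\|\le\sum_{i=1}^d\|\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)f\|\le CL^{4d+2}e^{-L}.
\]
This is at most $\epsilon$ if $L$ is a large constant multiple of $\log(1/\epsilon)$. The array $\Pi_1\cdots\Pi_df$ is the orthogonal projection of $f$ onto the span of the product forms in \eqref{eq:main}. These are linearly independent, and \eqref{eq:interp} are the normal equations.
\end{proof}

\section{Application to generalized Jackson networks}\label{sec:net}
We return to the networks and show that $f$ is $K$-concentrated and $K$-smooth, with $K$ depending only on the shape.

Over a time interval $(s,t]$, let $A_j$ count the external arrivals at $j$, let $N_{jk}$ count the customers routed from $j$ to $k\in\{0,\ldots,d\}$, and let $U_j$ be the busy time of $j$. Set
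\begin{gather*}
\bar A_j=A_j-\alpha_j(t-s),\qquad \bar N_{jk}=N_{jk}-p_{jk}\mu_jU_j,\qquad D_j=\mu_jU_j-\lambda_j(t-s),\\
F_j=\bar A_j+\sum_{k=1}^d\bar N_{kj}-\sum_{k=0}^d\bar N_{jk}.
\end{gather*}
Counting customers and using $\lambda=\alpha+P^T\lambda$, we obtain
\begin{equation}\label{eq:flow}
X_j(t)-X_j(s)=F_j(s,t)-D_j(s,t)+\sum_{k=1}^dp_{kj}D_k(s,t).
\end{equation}
Note that $D_j(s,t)\le\delta_j(t-s)$, with equality if $j$ is busy throughout.

\subsection{Growth of a queue}
The first lemma shows that a stationary queue rises no faster than a diffusion, whatever the loads of the other stations.

\begin{lemma}\label{lem:growth}
For each $i$ and $t\ge L\ge1$ we have
\begin{itemize}
\item[\rm(i)] $\Prob\bigl(\sup_{0\le u\le t}(X_i(0)-X_i(-u))>C\sqrt{Lt}\bigr)\le Ce^{-L}$;
\item[\rm(ii)] $\Prob(X_i(0)>CL/\delta_i)\le Ce^{-L}$ and $\E X_i(0)\le C/\delta_i$;
\item[\rm(iii)] $\E|D_i(0,t)|\le C\min(\sqrt t,\delta_it)$.
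\end{itemize}
\end{lemma}
\begin{proof}
Let $\omega(u)$ be one plus the supremum of all $|F_j|$ over the subintervals of $(-u,0]$. Services form renewal processes in busy time, and busy time does not exceed real time. Hence $\omega$ satisfies \eqref{eq:ren}. Fix $0<\theta\le1$, let $\Gamma_\theta\ge1$ be as in Lemma \ref{lem:peel}, and abbreviate $D_j(u)=D_j(-u,0)$.

By the ergodic theorem $D_j(u)/u$ converges almost surely and in mean. By \eqref{eq:flow}, $(I-P^T)D(u)/u\to0$ in probability, so the limit is zero. In particular $\E D_j(u)=0$, and no busy period extends to $-\infty$. At the start of a busy period the queue length is at most $d+1$.

Let $(\theta_j)$ be the positive solution of $\theta_j=\theta+\sum_kp_{kj}\theta_k$, so that $\theta_j\le C\theta$. The numbers
\[
\beta_j=\sup_{u\ge0}\bigl(D_j(u)-\theta_ju\bigr)
\]
are nonnegative and almost surely finite. We claim that
\begin{equation}\label{eq:beta}
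\beta_j\le\Gamma_\theta+d+1+\sum_kp_{kj}\beta_k .
\end{equation}
If $\theta_j\ge\delta_j$, then $\beta_j=0$. Otherwise, given $u$, let $-s$ be the start of the busy period of $j$ containing $-u$, with $s=u$ if $j$ is idle at $-u$. Then $D_j(u)=D_j(s)-\delta_j(s-u)$, and \eqref{eq:flow} on $(-s,0]$ gives
\[
D_j(u)-\theta_ju\le D_j(s)-\theta_js\le\omega(s)-\theta s+d+1+\sum_kp_{kj}\bigl(D_k(s)-\theta_ks\bigr).
\]
This proves \eqref{eq:beta}. Since $(I-P^T)^{-1}\ge0$, we get $\beta_j\le C\Gamma_\theta$, and thus
\begin{equation}\label{eq:env}
D_j(u)\le C(\Gamma_\theta+\theta u),\qquad u\ge0 .
\end{equation}
As $\E|D_i(t)|=2\E D_i(t)^+$, statement (iii) follows from $D_i(t)\le\delta_it$ and from \eqref{eq:env} with $\theta=t^{-1/2}$.

If $i$ is busy on $[-u,0]$, then \eqref{eq:flow} and \eqref{eq:env} yield
\begin{equation}\label{eq:rise}
X_i(0)-X_i(-u)\le C_1(\Gamma_\theta+\theta u)-\delta_iu,
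\end{equation}
where we may assume $C_1\ge1/\kappa$. For any other $u$, either $X_i(0)=0$ or the current busy period started after $-u$, and we apply \eqref{eq:rise} to its start. Hence $X_i(0)-X_i(-u)\le C(\Gamma_\theta+\theta u)$ for all $u$, and $\theta=\sqrt{L/t}$ gives (i). Finally, take $\theta=\delta_i/C_1$ and apply \eqref{eq:rise} to the start of the current busy period. We find $X_i(0)\le d+1+C_1\Gamma_\theta$, which gives (ii).
\end{proof}

\subsection{Short queues}
We now show that queue $i$ is rarely much shorter than $1/\delta_i$.

\begin{lemma}\label{lem:short}
If $0<\eta<1$ and $\delta_i\le\eta^{2d+1}$, then $\Prob(X_i(0)\le\eta^{2d}/\delta_i)\le C\eta$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is smaller than a suitable constant. One of the $d$ disjoint intervals $(\delta_i\eta^{-2l},\delta_i\eta^{-2l-2})$, $l=0,\ldots,d-1$, contains no $\delta_j$. For this $l$ put $\sigma=\eta^{2l+1}/\delta_i$ and $t=\sigma^2$. Then $\sigma\ge\eta^{-2}$ and $\eta\sigma\ge\eta^{2d}/\delta_i$. Every station is either \emph{heavy}, meaning $\delta_j\le\eta/\sigma$, or \emph{light}, meaning $\delta_j\ge1/(\eta\sigma)$. Station $i$ is heavy.

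Set $w_i=1$, and $w_j=0$ at the other heavy stations. For a light station $j$, let $w_j$ be the probability that a customer leaving $j$ reaches $i$ before exiting or visiting another heavy station. Then $w_j=\sum_kp_{jk}w_k$ for light $j$. Multiply \eqref{eq:flow} on $(0,t]$ by $w_j$ and sum over $j$. The terms $D_j$ of the light stations cancel. Using Lemma \ref{lem:growth}(ii) at light stations and (iii) at heavy ones, we obtain
\begin{equation}\label{eq:red}
\E|X_i(t)-X_i(0)-w^TF(0,t)|\le C\eta\sigma .
\end{equation}

Next we replace $F$ by a vector independent of $X(0)$. Form new renewal processes from the interarrival and service times which begin after time $0$, with the routing choices of those services as marks. Define $\tilde F$ like $F$, but with the new centered arrival processes evaluated at $t$, and those of server $j$ evaluated at $\rho_jt$.

If $R_j$ is the residual service time at $0$, then $\bar N_{jk}(0,t)$ differs by $O(1+R_j)$ from the new centered process at time $V=(U_j(0,t)-R_j)^+$. Lemma \ref{lem:growth}(iii) gives $\E|V-\rho_jt|\le C\sigma$. Apply Lemma \ref{lem:peel} to the oscillation of the new process on intervals centered at $\rho_jt$, intersected with $[0,\infty)$. It shows that replacing $V$ by $\rho_jt$ costs at most $C/\theta+C\theta\sigma$ in expectation. We choose $\theta=\sigma^{-1/2}$ and treat the arrivals in the same way. Thus $\E\|F(0,t)-\tilde F\|\le C\sqrt\sigma\le C\eta\sigma$, and \eqref{eq:red} also holds with $\tilde F$. Since $X_i(t)\ge0$, independence gives
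\begin{equation}\label{eq:anti}
\Prob(X_i(0)\le\eta\sigma)\;\E(w^T\tilde F)^-\le C\eta\sigma .
\end{equation}

Consider the route $j_1,\ldots,j_m=i$ of (A2). If none of $j_1,\ldots,j_{m-1}$ is heavy, then $w_{j_1}\ge c$. In this case let $Y$ be the centered number of external arrivals at $j_1$ used in $\tilde F$. Otherwise let $j$ be the last heavy station among them, so that $\sum_kp_{jk}w_k-w_j\ge c$. In this case let $Y$ be the centered number of services at $j$ used in $\tilde F$.

Centered renewal counts have bounded means. So in both cases $\E(w^T\tilde F\mid Y)=\gamma Y+O(1)$ with $\gamma\ge c$. The law underlying $Y$ is regular and therefore has positive variance. The renewal central limit theorem gives $\E Y^-\ge c\sigma$ for large $\sigma$. By Jensen's inequality $\E(w^T\tilde F)^-\ge c\sigma$, and \eqref{eq:anti} completes the proof.
\end{proof}

\subsection{A binomial component}
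While station $i$ is busy, an extra customer can be sent to it along its route without leaving any trace elsewhere. The next lemma uses this many times.

\begin{lemma}\label{lem:smooth}
The distribution $f$ is $K$-smooth, with $K$ depending only on the shape.
\end{lemma}
\begin{proof}
Fix $i$ and its route $j_1,\ldots,j_m=i$. Let $t=k\tau\ge1$, where the constant $\tau\le1$ and the integer $k\ge8d$ are chosen below. The \emph{saturated network} starts at time $-t$ from the state of the true network and uses the same times and routing choices. However, its server $i$ never idles, so its queue length $\hat X_i$ may become negative. The two networks agree as long as queue $i$ has stayed positive in either one.

We refer to the interarrival and service times in progress as \emph{clocks}. The \emph{route clocks} are those of the arrivals at $j_1$ and of the servers $j_1,\ldots,j_{m-1}$. Describe the saturated network by its queue lengths, the ages of the route clocks started after $-t$, and the residual times of all other clocks. Sampling at the times $-t+l\tau$, $l=0,\ldots,k$, gives a Markov chain. The value of $\hat X_i$ affects neither its own increments nor the other components. Call a state \emph{good} if every running route clock started after $-t$ and has age at most $y_0$, while every other clock has residual time greater than $\tau$.

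\emph{Step 1: many sampled states are good.} By \eqref{eq:ren}, at most $C_2t$ clocks expire in $(-t,0]$, except with probability $Ce^{-ct}$. Take $\tau=\min(1,1/(4C_2))$. Then the condition on residual times fails for at most $k/4$ indices $l<k$.

Consider now, for the route clocks, the residual times at $-t$ and those of the next $\lceil C_2t\rceil+1$ durations of each clock which exceed $y_0$. By (A1) and Cram\'er's bound, for a large constant $y_0\ge1$ their total length is at most $t/16$, except with probability $Ce^{-ct}$. They then cover at most $k/8+d\le k/4$ sampling times. Thus, except with probability $Ce^{-ck}$, at least $k/2$ of the first $k$ sampled states are good.

\emph{Step 2: a good state can produce a fair bit.} A \emph{wave} is a sequence of $m$ events: an external arrival at $j_1$, followed by service completions at $j_1,\ldots,j_{m-1}$, each routed to the next station of the route. Divide the next $\tau$ time units into $4m+1$ equal intervals, and call $I_1,\ldots,I_{2m}$ those in even position. From a good state, consider two disjoint scenarios:
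\begin{itemize}
\item[(a)] the only events form one wave, at times $u\in I_{m+1}\times\cdots\times I_{2m}$;
\item[(b)] the only events form a wave at times in $I_1\times\cdots\times I_m$, followed by a wave at times $u$ as in (a).
\end{itemize}
Both are feasible, because each completion follows an arrival at the same station. Their likelihoods are products of routing probabilities, of regular densities at arguments in $[\tau/(4m+1),y_0+\tau]$, and of survival probabilities of regular laws at arguments at most $\tau$. Conditioning on the initial ages only divides these products by numbers at most one. Hence in each scenario the density of $u$ is at least a positive constant.

For the same $u$, the two final states differ only in $\hat X_i$, which has increased by one in (a) and by two in (b). Indeed, a wave leaves the other queue lengths unchanged, and the last wave determines the ages of the route clocks. So the transition from a good state can be performed as follows. With a constant probability $c_1>0$ the step is \emph{special}: choose $u$ uniformly, follow (a), and add an independent fair bit to $\hat X_i$. Otherwise, use the normalized remainder of the transition kernel, whose form does not depend on $\hat X_i$ either.

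Enlarge the probability space so that the sampled chain is generated in this way. The bits $\zeta_1,\zeta_2,\ldots$ are independent of the $\sigma$-field $\mathcal G$ generated by the initial state, the types of the steps, and the chain with the bits removed. Let $M_l$ count the special steps among the first $l$. Then
\[
\hat X_i(-t+l\tau)=W_l+S_l,\qquad S_l=\sum_{j\le M_l}(\zeta_j-\tfrac12),
\]
where $W_l$ is $\mathcal G$-measurable. By Step 1 and Hoeffding's inequality, $M_k\ge M:=\lceil c_1k/4\rceil$ except with probability $Ce^{-ck}$.

\emph{Step 3: comparison with the true network.} Given $n\ge KL$, take $k=\lfloor n^2/(K_1L)\rfloor$ and define
\[
\mathcal A=\{M_k\ge M,\ \min_{0\le l\le k}W_l\ge n/2\}\in\mathcal G .
\]
Conditioning on $\mathcal G$ and on the bits after the first $M$, we see that
\[
\Prob(\mathcal A,\ \hat X(0)=x)=(\nu*_ib_M)(x)
\]
for a nonnegative measure $\nu$ of mass at most one. Let $\Omega$ be the event on which
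\begin{itemize}
\item $M_k\ge M$ and $\max_l|S_l|\le n/8$;
\item $X_i(0)-X_i(-u)\le n/8$ for $0\le u\le t$;
\item the saturated server $i$ completes at most $n/8$ services in each sampling interval.
\end{itemize}
Choose first $K_1$ large, so that $\sqrt{Lk}$ is a sufficiently small multiple of $n$. Then choose $K$ large, so that $k$ exceeds a large multiple of $L$ and $M\ge n^2/(KL)$. Step 2, Hoeffding's maximal inequality, Lemma \ref{lem:growth}(i) and \eqref{eq:ren} give $\Prob(\Omega^c)\le Ce^{-L}$, with $C$ independent of $K$.

On $\Omega\cap\mathcal A$ we have $\hat X_i\ge n/4$ throughout $[-t,0]$, so the networks agree. On $\Omega\cap\{X_i(0)\ge n\}$ we have $X_i\ge7n/8$ throughout, so the networks agree and $\mathcal A$ occurs. Therefore, for $x_i\ge n$, the events $\{X(0)=x\}$ and $\mathcal A\cap\{\hat X(0)=x\}$ coincide on $\Omega$. The sum in Definition \ref{def:smooth} is at most $2\Prob(\Omega^c)$, which is at most $Ke^{-L}$ after increasing $K$.
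\end{proof}

\subsection{The approximation theorem}
We can now combine the three lemmas.

\begin{theorem}\label{th:main}
For each shape there is a constant $C$ with the following property. For every network of that shape satisfying {\rm(A1)--(A3)} and every $0<\epsilon\le1/2$, the stationary queue-length distribution satisfies \eqref{eq:main}. The set $\R_i$ is a union of grids $\R_{h,q}$ and depends only on the shape, on $\epsilon$ and on $\delta_i$. The coefficients are given by \eqref{eq:interp}.
\end{theorem}
\begin{proof}
Given $i$ and $L\ge1$, put $\eta=e^{-L}$ and $a'=1+CL/\delta_i$. Put $a=\eta^{2d}/\delta_i$ if $\delta_i\le\eta^{2d+1}$, and $a=1$ otherwise. In both cases $1\le a\le a'\le ae^{KL}$ for a constant $K$. By Lemmas \ref{lem:growth}(ii) and \ref{lem:short}, $f$ is $K$-concentrated if $K$ is large enough. By Lemma \ref{lem:smooth} it is also $K$-smooth, and Theorem \ref{th:abstract} applies.
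\end{proof}

Define $\operatorname{rank}_\epsilon(f)$ as the least number of terms $g_1(x_1)\cdots g_d(x_d)$, with arbitrary sequences $g_i$, whose sum is within $\epsilon$ of $f$ in the $\ell^1$ norm. Grouping the terms of \eqref{eq:main} that share $r_1,\ldots,r_{d-1}$ gives the following.

\begin{corollary}\label{cor:rank}
Under the assumptions of Theorem \ref{th:main}, $\operatorname{rank}_\epsilon(f)\le C\log^{2d-2}(1/\epsilon)$. For $d=2$, the semi-infinite matrix $f$ is within $\epsilon$ of $V_1SV_2^T$, where $V_1$ and $V_2$ are Vandermonde matrices with at most $C\log^2(1/\epsilon)$ columns and $S$ is a finite matrix.
\end{corollary}

\section{A lower bound on the number of terms}\label{sec:lower}
Consider two stations in tandem, so that $p_{12}=p_{20}=1$. Each receives Poisson external arrivals of rate $1$. The services are deterministic, with $\mu_1=1+\delta$ and $\mu_2=2+\delta$, where $0<\delta\le1$. Conditions (A1)--(A3) hold with $\kappa=1/3$.

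By the heavy-traffic theorem for stationary distributions \cite{gz,bl,bdm}, as $\delta\to0$ the vector $\delta X(0)$ converges in law to the stationary distribution of a reflected Brownian motion in the quadrant. This process has identity covariance and drift $(-1,0)$. Its reflection vectors are $(1,-1)$ on $x_1=0$ and $(0,1)$ on $x_2=0$. By the basic adjoint relation \cite{hw}, the Laplace transform $\varphi$ of the limit satisfies
\begin{equation}\label{eq:bar}
\tfrac12(s^2+2s+t^2)\varphi(s,t)=(s-t)\varphi_1(t)+t\varphi_2(s),\qquad \Re s,\Re t\ge0,
\end{equation}
where $\varphi_1$ and $\varphi_2$ are Laplace transforms of finite measures on $[0,\infty)$. Equations of this type are solved in general in \cite{fr}, and a tandem example with a square-root singularity already appears in \cite{harrison}. Our case has a short direct solution.

\begin{lemma}\label{lem:laplace}
We have $\varphi_1(t)=(1+t)^{-1/2}$ and $\varphi_2(s)=(1+s/2)^{-1/2}$.
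\end{lemma}
\begin{proof}
Setting $t=0$ and letting $s\to0$ in \eqref{eq:bar} gives $\varphi_1(0)=1$. For $0<|\vartheta|<\pi/2$, the left-hand side vanishes at $t=\ii\tan\vartheta$, $s=1/\cos\vartheta-1$. At these points
\[
\varphi_2(s)=\Bigl(1+\ii\tan\frac\vartheta2\Bigr)\varphi_1(t)=\frac{\sqrt{\cos\vartheta}}{\cos(\vartheta/2)}\,\sqrt{1+t}\,\varphi_1(t).
\]
Since $\varphi_2(s)$ is real, $\sqrt{1+t}\,\varphi_1(t)$ is real on the imaginary axis. By Schwarz reflection it extends to an entire function which is $O(|t|^{1/2})$ at infinity. It is therefore equal to $1$. Then $\varphi_2(s)^2=2\cos\vartheta/(1+\cos\vartheta)=2/(s+2)$.
\end{proof}

For large arguments, $\varphi$ is close to a scaled convolution kernel in logarithmic variables. Define
\[
k(y)=\frac{e^{y/2}(e^y+\sqrt2)}{e^{2y}+\sqrt2\,e^y+1}.
\]

\begin{lemma}\label{lem:kernel}
For $u,v\ge u_*\ge1$ we have
\begin{equation}\label{eq:asym}
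\tfrac12(uv)^{3/2}\varphi(u^2,v^2)=k(\log(u/v))+O(u_*^{-2}).
\end{equation}
Moreover, for $0<h\le1$ and every $n$, all singular values of the Toeplitz matrix $T_n=(k((j-l)h))_{j,l=0}^{n-1}$ are at least $e^{-\pi^2/h}$.
\end{lemma}
\begin{proof}
By \eqref{eq:bar} and Lemma \ref{lem:laplace}, the left-hand side of \eqref{eq:asym} is the sum of the two bounded quantities
\[
\frac{(uv)^{3/2}(u^2-v^2)}{v(u^4+v^4)},\qquad \frac{\sqrt2\,(uv)^{3/2}v^2}{u(u^4+v^4)},
\]
each multiplied by $1+O(u_*^{-2})$. Their sum is $k(\log(u/v))$, because
\begin{align*}
u^3-uv^2+\sqrt2\,v^3&=(u^2-\sqrt2\,uv+v^2)(u+\sqrt2\,v),\\
u^4+v^4&=(u^2-\sqrt2\,uv+v^2)(u^2+\sqrt2\,uv+v^2).
\end{align*}
For the second claim we use the Mellin integral
\[
\int_0^\infty\frac{r^{z-1}\,dr}{r^2+\sqrt2\,r+1}=\frac{\sqrt2\,\pi\sin((1-z)\pi/4)}{\sin\pi z},\qquad0<\Re z<2,
\]
at $z=1/2+\ii\xi$ and $z=3/2+\ii\xi$. It gives
\[
\hat k(\xi):=\int_{\mathbb R}k(y)e^{\ii\xi y}\,dy=\frac{\sqrt2\,\pi\cos(\pi/8+\ii\pi\xi/4)}{\cosh\pi\xi},
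\qquad\Re\,\hat k(\xi)\ge e^{-\pi|\xi|}.
\]
By Poisson summation, for $|\theta|\le\pi$,
\[
\Re\sum_{j\in\Z}k(jh)e^{\ii j\theta}=\frac1h\sum_{l\in\Z}\Re\,\hat k\Bigl(\frac{\theta+2\pi l}h\Bigr)\ge e^{-\pi^2/h}.
\]
Hence $\Re(w^*T_nw)\ge e^{-\pi^2/h}w^*w$ for all $w\in\mathbb C^n$, which implies the claim.
\end{proof}

\begin{theorem}\label{th:lower}
Let $d\ge2$ and $g=\lfloor d/2\rfloor$. Let $f_\delta$ be the stationary distribution of $g$ independent copies of the above tandem, together with a fixed stable M/M/1 queue if $d$ is odd. There are $c,\epsilon_0>0$, depending only on $d$, such that for each $0<\epsilon\le\epsilon_0$ and all $\delta$ small enough in terms of $\epsilon$ and $d$,
\[
\operatorname{rank}_\epsilon(f_\delta)\ge c\log^{2g}(1/\epsilon).
\]
\end{theorem}
\begin{proof}
Put
\[
L=\frac1g\log\frac1\epsilon,\qquad h=\frac{12g\pi^2}L,\qquad n=\Bigl\lfloor\frac L{12h}\Bigr\rfloor,\qquad u_j=e^{L/12+jh},\quad0\le j<n .
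\]
For small $\epsilon$ we have $h\le1$, $cL^2\le n\le L^2$ and $e^{L/12}\le u_j\le e^{L/6}$. Let $\tilde f$ be a sum of $N$ product terms with $\|f_\delta-\tilde f\|\le\epsilon$. Evaluate the generating function of $\tilde f$ with each tandem variable ranging over the points $e^{-\delta u_j^2}$, and with the remaining variable, if any, equal to $1$. Arrange the values in a matrix of order $n^g$, with rows indexed by the variables of the first stations and columns by those of the second stations. This matrix has rank at most $N$.

For $\delta$ small enough, its entries are within $2\epsilon$ of those of the $g$th Kronecker power of $(\varphi(u_j^2,u_l^2))_{j,l}$. Scale its rows and columns as in \eqref{eq:asym}. Each entry is multiplied by at most $e^{gL/2}=\epsilon^{-1/2}$. Since $k$ is bounded, the scaled matrix differs entrywise from $T_n^{\otimes g}$ by at most
\[
2\epsilon^{1/2}+Ce^{-L/6}\le C'e^{-L/6}.
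\]
The spectral norm of the difference is thus at most $C'n^ge^{-L/6}$. By Lemma \ref{lem:kernel}, the singular values of $T_n^{\otimes g}$ are at least $e^{-g\pi^2/h}=e^{-L/12}$. For large $L$ the scaled matrix is therefore nonsingular, and $N\ge n^g$.
\end{proof}

\begin{corollary}
For the above tandem and all small $\epsilon$,
\[
c\log^2(1/\epsilon)\le\sup_{0<\delta\le1}\operatorname{rank}_\epsilon(f_\delta)\le C\log^2(1/\epsilon).
\]
For no $d\ge2$ can the bound on $|\R_i|$ in Theorem \ref{th:main} be replaced by $o(\log^2(1/\epsilon))$.
\end{corollary}
\begin{proof}
The first claim combines Corollary \ref{cor:rank} and Theorem \ref{th:lower}. For the second, apply \eqref{eq:main} to the network of Theorem \ref{th:lower} and sum over all coordinates outside the first tandem. This gives an approximation for the tandem of rank at most $\min(|\R_1|,|\R_2|)$.
\end{proof}

\section{Conclusion}\label{sec:conc}
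Under (A1)--(A3), Jackson's theorem has an approximate counterpart for non-exponential laws. The single ratio $\rho_i$ is replaced by $O(\log^2(1/\epsilon))$ ratios, uniformly up to saturation, and this order is optimal for $d\ge2$.

The result concerns representation. The coefficients may have either sign, and the linear system \eqref{eq:interp} determines them from $O(\log^{2d}(1/\epsilon))$ values of the generating function. We have not studied the computation of those values or the conditioning of that system, and we have not optimized the constants. For $d\ge3$, the exponent of $\log(1/\epsilon)$ in the worst-case rank lies between $2\lfloor d/2\rfloor$ and $2d-2$, and we leave its exact value open.

\begin{thebibliography}{99}
\bibitem{awz} I.~J.~B.~F. Adan, J.~Wessels, and W.~H.~M. Zijm. A compensation approach for two-dimensional Markov processes. \emph{Adv. in Appl. Probab.}, 25:783--817, 1993.
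\bibitem{bt} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
\bibitem{bmm} D.~A. Bini, S.~Massei, and B.~Meini. Semi-infinite quasi-Toeplitz matrices with applications to QBD stochastic processes. \emph{Math. Comp.}, 87:2811--2830, 2018.
\bibitem{bmmr} D.~A. Bini, S.~Massei, B.~Meini, and L.~Robol. A computational framework for two-dimensional random walks with restarts. arXiv:1909.11372.
\bibitem{bmmeng} D.~A. Bini, B.~Meini, and J.~Meng. Solving quadratic matrix equations arising in random walks in the quarter plane. arXiv:1907.09796.
\bibitem{bdm} A.~Braverman, J.~G. Dai, and M.~Miyazawa. Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach. \emph{Stoch. Syst.}, 7:143--196, 2017.
\bibitem{bl} A.~Budhiraja and C.~Lee. Stationary distribution convergence for generalized Jackson networks in heavy traffic. \emph{Math. Oper. Res.}, 34:45--56, 2009.
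\bibitem{cbg} Y.~Chen, R.~J. Boucherie, and J.~Goseling. Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. arXiv:1502.07218.
\bibitem{cruz} R.~L. Cruz. A calculus for network delay, I and II. \emph{IEEE Trans. Inform. Theory}, 37:114--141, 1991.
\bibitem{dai} J.~G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.}, 5:49--77, 1995.
\bibitem{dgx} J.~G. Dai, P.~Glynn, and Y.~Xu. Asymptotic product-form steady-state for generalized Jackson networks in multi-scale heavy traffic. arXiv:2304.01499.
\bibitem{dm} A.~B. Dieker and J.~Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. \emph{Electron. Commun. Probab.}, 14:1--16, 2009.
\bibitem{duren} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{fr} S.~Franceschi and K.~Raschel. Integral expression for the stationary distribution of reflected Brownian motion in a wedge. \emph{Bernoulli}, 25:3673--3713, 2019.
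\bibitem{gz} D.~Gamarnik and A.~Zeevi. Validity of heavy traffic steady-state approximations in generalized Jackson networks. \emph{Ann. Appl. Probab.}, 16:56--90, 2006.
\bibitem{gcd} J.~Guang, X.~Chen, and J.~G. Dai. Uniform moment bounds for generalized Jackson networks in multi-scale heavy traffic. arXiv:2401.14647.
\bibitem{harrison} J.~M. Harrison. The diffusion approximation for tandem queues in heavy traffic. \emph{Adv. in Appl. Probab.}, 10:886--905, 1978.
\bibitem{hw} J.~M. Harrison and R.~J. Williams. Brownian models of open queueing networks with homogeneous customer populations. \emph{Stochastics}, 22:77--115, 1987.
\bibitem{jackson} J.~R. Jackson. Networks of waiting lines. \emph{Oper. Res.}, 5:518--521, 1957.
\bibitem{km} D.~Kressner and F.~Macedo. Low-rank tensor methods for communicating Markov processes. In \emph{Quantitative Evaluation of Systems}, pages 25--40. Springer, 2014.
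\bibitem{mcdonald} D.~R. McDonald. On local limit theorem for integer-valued random variables. \emph{Theory Probab. Appl.}, 24:613--619, 1980.
\bibitem{mineka} J.~Mineka. A criterion for tail events for sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 25:163--170, 1973.
\bibitem{newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.
\end{thebibliography}
\end{document}
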